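# A phase transition in the worst-case convergence of the tensor greedy double block extended Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tensor greedy double block extended Kaczmarz (TGDBEK) method projects onto all slices whose squared normalized residual is at least $\eta$ times the largest one. We determine when this rule converges at a rate independent of the size of the system. Consider invertible tensors of order $N$ with equal slice norms, condition number at most $\kappa$, and localization volume $V$, a measure of how many slices interact. For large $N$, the worst-case convergence factor jumps from $1-\Theta(\kappa^{-2})$ to $1-\Theta(1/(\kappa^2\eta N))$ at $\eta\asymp1/(\kappa^2V)$, with absolute constants throughout. The fast rate extends to inconsistent systems of any rank if the blocks are well conditioned or the block solves are damped. It can fail if neither holds. Among connected infinite sparsity graphs of bounded degree, a dimension-independent threshold exists for every $\kappa$ exactly when the graph has subexponential growth. Among decay profiles on a lattice, it exists exactly when the profile is summable.

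**Keywords.** Tensor equations, greedy block Kaczmarz, t-product, dimension-free convergence, sparse systems.

## 1 Introduction

We study the iterative computation of the minimum-norm least-squares solution $\mathcal X_*=\mathcal A^\dagger*\mathcal B$ of a possibly inconsistent system

$$\mathcal A*\mathcal X=\mathcal B,\tag{1}$$

where $\mathcal A\in\mathbb R^{N_1\times N_2\times N_3}$, $\mathcal B\in\mathbb R^{N_1\times K\times N_3}$, and $*$ is the t-product [1]. In applications such as image deblurring, $\mathcal A$ is large, but each slice interacts mainly with a few nearby slices.

For matrices, the randomized Kaczmarz method [2] and its extension to inconsistent systems [3] converge linearly in expectation. Their block versions [4, 5] can have rates independent of the dimension, provided that a good partition is supplied. Greedy methods [6] use the residual instead. Niu and Zheng [7] formed a block from all rows whose residual exceeds a fixed fraction of the maximum. Column and double block variants were given in [8, 9]. The one-step estimates for such methods involve the blocks that happen to be selected, and a block may consist of a single row. Sparsity was used by Nutini et al. [10] in a multi-step analysis of single-row greedy rules.

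Ma and Molitor [11] and Huang and Zhong [12] brought randomized Kaczmarz methods to the t-product setting. Mabiala [13] introduced TGDBEK to avoid predefined partitions, which may be poorly suited to irregular sparsity patterns. The rate in [13] contains the smallest fraction of the error captured along the computed trajectory. In the revised version with Tondji [14], the factor for the auxiliary sequence is $1-\eta\sigma_{\min}^2/\|\mathrm{bcirc}(\mathcal A)\|_F^2$. This factor tends to one as the rank grows, and it becomes worse as $\eta$ decreases. The experiments in [14] show far fewer iterations for small $\eta$.

This leaves open whether thresholding can provably replace a good partition, for which $\eta$, and on which sparsity patterns. We answer these questions in the worst case over right-hand sides.

1. **A dimension-free rate (Theorem 3.1).** Suppose that $\mathcal A$ has localization volume $V$ and comparable slice norms, and that its blocks are well conditioned or the solves are damped. Then $\eta\lesssim1/(\kappa^2V)$ gives the factor $1-1/(32\kappa^2)$, whatever $N_1,N_2,N_3$ and $K$ are.
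2. **A phase transition (Theorem 4.1).** For equal slice norms, this range of $\eta$ is optimal up to an absolute constant. Above it, the worst case needs order $\kappa^2\eta N$ iterations per digit for large $N$. For invertible tensors of bandwidth $w$ and fixed $\kappa\ge6$, the transition occurs at $\eta\asymp1/w$.
3. **A classification of patterns (Theorem 4.8).** For invertible systems on a graph of subexponential growth, or with a summable decay profile, a small fixed $\eta$ gives $\Theta(\log N)$ iterations at a fixed tolerance. For the other graphs and profiles, every fixed $\eta$ requires $\Omega(N)$ iterations on some uniformly well-conditioned systems.

The upper bound comes from measuring the error by its largest energy in a window. Slowly varying weights are a classical tool for linear operators; we borrow them from Combes and Thomas [15] and from Sjöstrand's proof of a Wiener lemma [16]. Subexponential growth plays a similar role in Sturm's work on $L^p$ spectra [17]. For single greedy steps, Livshitz [18] proved a maximum-norm monotonicity property under small cumulative coherence. Here we show that the nonlinear greedy block step contracts a windowed norm, with no incoherence assumption.

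Section 2 fixes the notation and introduces local tensors. Section 3 states the algorithm and proves the dimension-free rate. Section 4 contains the lower bounds and the classification, and Section 5 concludes.

## 2 Notations and preliminaries

### 2.1 Basic notation

For a tensor $f$, we write $f_i$ for its $i$th horizontal slice and $f_J$ for the slices indexed by $J$. The Frobenius norm is $\|f\|$, and $\|f\|_\infty=\max_i\|f_i\|$. Horizontal and lateral slices of $\mathcal A$ are also called rows and columns, and are assumed nonzero.

Let $\nu\in(0,1]$ be the smallest ratio between the Frobenius norms of two rows, or of two columns, of $\mathcal A$. We put $\theta=\sqrt\eta$. The all-ones vector is $\mathbf 1$, and $\chi_j$ is the $j$th coordinate vector.

### 2.2 Tensor preliminaries

Let $\mathrm{bcirc}(\mathcal A)$ be the block circulant matrix generated by the frontal slices of $\mathcal A$. The operation $\mathrm{unfold}$ stacks frontal slices, and $\mathrm{fold}$ is its inverse.

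**Definition 2.1** (t-product, [1])**.** $\mathcal A*\mathcal X=\mathrm{fold}(\mathrm{bcirc}(\mathcal A)\,\mathrm{unfold}(\mathcal X))$.

We identify $\mathcal A$ with the linear map $\mathcal X\mapsto\mathcal A*\mathcal X$ and usually omit $*$. Its adjoint is $\mathcal A^\top$ and its pseudoinverse is $\mathcal A^\dagger$. Its singular values and spectral norm $\|\mathcal A\|_2$ are those of $\mathrm{bcirc}(\mathcal A)$. Moreover,
$$(\mathcal Af)_i=\sum_j\mathcal A_{i,j,:}*f_j.$$

The Frobenius norm of a row or column of $\mathcal A$ equals the norm of a row or column of $\mathrm{bcirc}(\mathcal A)$. Hence $\nu\ge1/\kappa$ if $\mathcal A$ is invertible with condition number at most $\kappa$.

A matrix system becomes a tensor system with the same iterates if it is placed in the first frontal slice and padded with zeros. Our matrix examples therefore apply to every $N_3$ and $K$.

### 2.3 Local tensors

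Let $\mathcal I$ be the disjoint union of the row and column indices. A *window system of volume $V$* is a family $\mathcal W$ of functions $\omega:\mathcal I\to[0,1]$ with two properties:

- $\sum_i\omega(i)^2\le V$ for every $\omega\in\mathcal W$;
- every $i\in\mathcal I$ has $\omega(i)=1$ for some $\omega\in\mathcal W$.

For a tensor $f$ whose slices are indexed by a subset of $\mathcal I$, put $(\omega f)_i=\omega(i)f_i$ and $\|f\|_{\mathcal W}=\sup_{\omega}\|\omega f\|$. Then

$$\|f\|_\infty\le\|f\|_{\mathcal W}\le\min\{\sqrt V\|f\|_\infty,\ \|f\|\}.\tag{2}$$

**Definition 2.2.** The tensor $\mathcal A$ is *$(\delta,V)$-local* if there is a window system of volume $V$ such that

$$\|\omega Mf-M\omega f\|\le\delta\|\mathcal A\|_2\|f\|_{\mathcal W}\tag{3}$$

for $M\in\{\mathcal A,\mathcal A^\top\}$, all $\omega\in\mathcal W$, and all complex $f$. Given $\kappa$, we call $V$ a *localization volume* if this holds with $\delta=(11\kappa)^{-3}$.

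Restriction to a set of slices commutes with $\omega$ and increases neither norm. Thus (3) also holds for every subtensor of $M$ obtained by deleting rows or columns.

**Lemma 2.3.** *Let $0<\delta\le1$.*

*(a) A block diagonal tensor with square blocks of order at most $n$ is $(0,2n)$-local.*

*(b) Suppose that $\mathcal I$ is placed on the vertices of a connected graph with distance $d$, with at most $m$ indices per vertex. Suppose that $\mathcal A_{i,j,:}=0$ unless $i$ and $j$ lie at equal or adjacent vertices. Then $\mathcal A$ is $(\delta,V)$-local with*
$$V=m\sup_x\sum_ye^{-2\delta d(x,y)/3}.$$
*In particular, a square tensor of bandwidth $w\ge1$ is $(\delta,8w/\delta)$-local.*

*(c) Suppose that the rows and the columns are indexed by subsets of $\mathbb Z^d$, and that $\|\mathcal A_{i,j,:}\|_2\le\varphi(i-j)\|\mathcal A\|_2$ with $\varphi$ even and summable. Then $\mathcal A$ is $(\delta,V)$-local with $V$ depending only on $\varphi$ and $\delta$.*

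*Proof.* Scale so that $\|\mathcal A\|_2=1$. The hypotheses are symmetric in rows and columns, so it suffices to check (3) for $\mathcal A$. For (a), use the indicators of the blocks.

For (b), take $\omega_x=e^{-\gamma d(x,\cdot)}$ with $\gamma=\delta/3$. Let $\Pi_t$ project onto the indices at distance $t$ from $x$, and put $\mathcal A_\pm=\sum_t\Pi_{t\pm1}\mathcal A\Pi_t$. The summands have orthogonal domains and orthogonal ranges, so $\|\mathcal A_\pm\|_2\le1$. The operator
$$\omega_x\mathcal A\omega_x^{-1}-\mathcal A=(e^{-\gamma}-1)\mathcal A_++(e^\gamma-1)\mathcal A_-$$
has norm at most $e^\gamma-e^{-\gamma}\le\delta$. Applying it to $\omega_xf$ gives (3). For bandwidth $w$, join integers that differ by at most $w$ and take $m=2$. The volume is at most $2(1+3w/\delta)\le8w/\delta$.

For (c), take $\omega_x(y)=e^{-\gamma|x-y|}$ for $x\in\mathbb Z^d$. The tubes with $i-j=h$ contribute at most
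$$\varphi(h)\|(\omega_{x-h}-\omega_x)f\|\le\varphi(h)\min\{2,e^{\gamma|h|}-1\}\|f\|_{\mathcal W}$$
to the left side of (3). By dominated convergence, the sum over $h$ is at most $\delta\|f\|_{\mathcal W}$ for some $\gamma=\gamma(\varphi,\delta)>0$. Take $V=2\sum_ye^{-2\gamma|y|}$. □

**Lemma 2.4.** *Let $\|\mathcal A\|_2=1$ and let (3) hold with $\delta\le1/(8\kappa)$. Let $L$ be a subtensor of $\mathcal A$ or $\mathcal A^\top$ whose nonzero singular values are at least $1/\kappa$. Then*
$$\|f\|_{\mathcal W}\le4\kappa\|Lf\|_{\mathcal W}\qquad\text{for all }f\in\mathrm{range}(L^\top).$$

*Proof.* Put $H=\begin{pmatrix}0&L\\L^\top&0\end{pmatrix}$. By (3), $\|\omega Hh-H\omega h\|\le2\delta\|h\|_{\mathcal W}$ for all $h$. Every $\zeta\in\mathbb C$ with $|\zeta|=1/(2\kappa)$ has distance at least $1/(2\kappa)$ from the spectrum of $H$. Therefore
$$\frac{\|\omega h\|}{2\kappa}\le\|(H-\zeta)\omega h\|\le\|(H-\zeta)h\|_{\mathcal W}+2\delta\|h\|_{\mathcal W}.$$
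Taking the supremum over $\omega$ gives $\|h\|_{\mathcal W}\le4\kappa\|(H-\zeta)h\|_{\mathcal W}$.

The vector $h_0=(0,f)$ is orthogonal to $\ker H$. Hence $h(\zeta)=(H-\zeta)^{-1}Hh_0$ extends analytically to $|\zeta|<1/\kappa$, with $h(0)=h_0$. On the circle $|\zeta|=1/(2\kappa)$ we have $\|h(\zeta)\|_{\mathcal W}\le4\kappa\|Lf\|_{\mathcal W}$. The mean value property gives the same bound for $h_0$. □

## 3 The algorithm and its dimension-free convergence

Algorithm 1 with $\lambda=0$ is exactly the TGDBEK method of [13]. A positive $\lambda$ damps the block solves.

**Algorithm 1: TGDBEK with optional damping**

> **Input:** $\mathcal A$, $\mathcal B$, $\eta\in(0,1]$, $\lambda\in[0,1]$. Put $\mu=\lambda\|\mathcal A\|_2^2$.
>
> **Initialize:** $\mathcal X^{(0)}=0$, $\mathcal Z^{(0)}=\mathcal B$.
>
> **For** $k=0,1,\dots$
>
> 1. Let $U$ be the set of $j$ for which $\|\mathcal A_{:,j,:}^\top\mathcal Z^{(k)}\|^2/\|\mathcal A_{:,j,:}\|^2$ is at least $\eta$ times its maximum over $j$.
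> 2. Set $\mathcal Z^{(k+1)}=\mathcal Z^{(k)}-\mathcal A_{:,U,:}(\mathcal A_{:,U,:}^\top\mathcal A_{:,U,:}+\mu I)^\dagger\mathcal A_{:,U,:}^\top\mathcal Z^{(k)}$.
> 3. Put $\mathcal R=\mathcal B-\mathcal Z^{(k+1)}-\mathcal A\mathcal X^{(k)}$. Let $J$ be the set of $i$ for which $\|\mathcal R_i\|^2/\|\mathcal A_i\|^2$ is at least $\eta$ times its maximum over $i$.
> 4. Set $\mathcal X^{(k+1)}=\mathcal X^{(k)}+\mathcal A_J^\top(\mathcal A_J\mathcal A_J^\top+\mu I)^\dagger\mathcal R_J$.

We use the following hypothesis.

**(H)** *The nonzero singular values of $\mathcal A$ are at least $\|\mathcal A\|_2/\kappa$, and one of the following holds:*

- *$\lambda=0$, and the same lower bound holds for all blocks $\mathcal A_{J,:,:}$ and $\mathcal A_{:,U,:}$;*
- *$\kappa^{-2}\le\lambda\le1$.*

The block bound is automatic for invertible $\mathcal A$ with condition number at most $\kappa$. Singular values of the row blocks also enter the estimates of [13, 14].

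The *convergence factor* of a run is $\limsup_k\|\mathcal X^{(k)}-\mathcal X_*\|^{1/k}$.

**Theorem 3.1.** *Assume (H), and let $\mathcal A$ be $(\delta,V)$-local with $\delta\le(11\kappa)^{-3}$. Let $\mathcal B$ be arbitrary.*

*(i) If $\eta\le\nu^2/(16\kappa^2V)$, then for every $k\ge0$,*
$$\|\mathcal X^{(k)}-\mathcal X_*\|_\infty\le(1+9\kappa k)\Big(1-\frac1{32\kappa^2}\Big)^k\min\{\sqrt V\|\mathcal X_*\|_\infty,\ \|\mathcal X_*\|\}.\tag{4}$$
*In particular, $O(\kappa^2\log(\kappa N_2/\varepsilon))$ iterations give relative Frobenius error at most $\varepsilon\le1/2$.*

*(ii) If $\mathcal A$ is invertible and $\lambda=0$, then for every $\eta$ the convergence factor is at most*
$$\frac{\kappa^2-1}{\kappa^2+1}+10\kappa\delta+\frac{3\sqrt{\eta V}}{\nu}.\tag{5}$$

*Proof.* Scale so that $\|\mathcal A\|_2=1$. We first analyze one greedy step. Let $M\in\{\mathcal A,\mathcal A^\top\}$, $e\in\mathrm{range}(M^\top)$ and $r=Me$. Let $J$ be the set of rows of $M$ selected from $r$, and put
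$$y=(M_JM_J^\top+\lambda I)^\dagger r_J,\qquad\Delta=M_J^\top y,\qquad e^+=e-\Delta.$$
Since $r_J\in\mathrm{range}(M_J)$, we have

$$r_J=M_J\Delta+\lambda y,\qquad M_Je^+=\lambda y.\tag{6}$$

Write
$$E=\|e\|_{\mathcal W},\quad E^+=\|e^+\|_{\mathcal W},\quad D_\omega^2=\|\omega\Delta\|^2+\lambda\|\omega y\|^2,\quad D=\sup_\omega D_\omega.$$

*Step 1: the Pythagorean identity almost holds in each window.* We have $\|y\|_{\mathcal W}\le4\kappa D$. For $\lambda\ge\kappa^{-2}$ this follows from the definition of $D$. For $\lambda=0$ it is Lemma 2.4 with $L=M_J^\top$, because $y\in\mathrm{range}(M_J)$.

Using (3) twice and then (6), we obtain
$$\langle\omega e^+,\omega M_J^\top y\rangle\ge\langle\omega M_Je^+,\omega y\rangle-2\delta E^+\|y\|_{\mathcal W}\ge\lambda\|\omega y\|^2-8\kappa\delta E^+D.$$
Expanding $\|\omega e^++\omega\Delta\|^2$ now gives
$$\|\omega e^+\|^2+D_\omega^2\le\|\omega e\|^2+16\kappa\delta E^+D.$$
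Thus $m=\max\{E^+,D\}$ satisfies $m^2\le E^2+16\kappa\delta m^2$. Since $16\kappa\delta\le1/2$, it follows that $E^+,D\le\sqrt2E$, and

$$\|\omega e^+\|^2\le\|\omega e\|^2-D_\omega^2+32\kappa\delta E^2.\tag{7}$$

*Step 2: a window with a large error has a large residual.* Write $e=M^\top u$ with $u\in\mathrm{range}(M)$. Lemma 2.4 gives $\|u\|_{\mathcal W}\le4\kappa E$. By (3), $\omega e$ is within $4\kappa\delta E$ of $M^\top\omega u$. Hence its component in $\ker M$ has norm at most $4\kappa\delta E$. Its component in $\mathrm{range}(M^\top)$ has norm at most $\kappa\|M\omega e\|\le\kappa\|\omega r\|+\kappa\delta E$. Therefore $\|\omega e\|\le\kappa\|\omega r\|+5\kappa\delta E$, and

$$\|\omega r\|^2\ge\frac{\|\omega e\|^2}{2\kappa^2}-25\delta^2E^2.\tag{8}$$

*Step 3: the selected rows capture this residual.* For $i\notin J$, the selection rule gives $\|r_i\|^2\le\eta\nu^{-2}\|r\|_\infty^2$. By (2) and (3), $\|r\|_\infty\le(1+\delta)E$. Hence

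$$\|\omega r_{J^c}\|^2\le2\eta\nu^{-2}VE^2.\tag{9}$$

The volume $V$ appears here in place of the number of rows. For the selected rows, (3) and (6) give
$$\|\omega r_J\|\le\|\omega\Delta\|+\delta D+\lambda\|\omega y\|\le\sqrt2(D_\omega+\delta E).$$
So $\|\omega r_J\|^2\le4D_\omega^2+4\delta^2E^2$. Together with (8) and (9), this yields
$$D_\omega^2\ge\frac{\|\omega e\|^2}{8\kappa^2}-\Big(8\delta^2+\frac{\eta V}{2\nu^2}\Big)E^2.$$
Substituting into (7) and using $\|\omega e\|\le E$, we obtain
$$(E^+)^2\le\Big(1-\frac1{8\kappa^2}+40\kappa\delta+\frac{\eta V}{2\nu^2}\Big)E^2.$$
Under the assumptions of (i), each of the last two terms in the parentheses is at most $1/(32\kappa^2)$. Consequently,

$$\|e^+\|_{\mathcal W}\le\rho\|e\|_{\mathcal W},\qquad\rho=1-\frac1{32\kappa^2}.\tag{10}$$

*Step 4: coupling the two sequences.* Put
$$g_k=\mathcal Z^{(k)}-(\mathcal B-\mathcal A\mathcal X_*),\qquad u_k=\mathcal A^\dagger g_k,\qquad e_k=\mathcal X_*-\mathcal X^{(k)}.$$
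By induction, $g_k\in\mathrm{range}(\mathcal A)$ and $e_k\in\mathrm{range}(\mathcal A^\top)$. The column update is $g_{k+1}=g_k^+$ with $M=\mathcal A^\top$, and $g_0=\mathcal A\mathcal X_*$. By (10) and Lemma 2.4,
$$\|u_k\|_{\mathcal W}\le4\kappa(1+\delta)\rho^k\|\mathcal X_*\|_{\mathcal W}.$$

The row residual is $\mathcal R=\mathcal A(e_k-u_{k+1})$. Hence the row update is

$$e_{k+1}=u_{k+1}+(e_k-u_{k+1})^+\tag{11}$$

with $M=\mathcal A$. It follows that
$$\|e_{k+1}\|_{\mathcal W}\le\rho\|e_k\|_{\mathcal W}+2\|u_{k+1}\|_{\mathcal W}\le\rho\|e_k\|_{\mathcal W}+9\kappa\rho^{k+1}\|\mathcal X_*\|_{\mathcal W}.$$
Induction and (2) prove (4). The iteration count follows from $\|e_k\|\le\sqrt{N_2}\|e_k\|_\infty$.

The same recursion gives a fact that we use twice below. If the greedy step satisfies $\|e^+\|'\le\rho'\|e\|'$ in some norm for each choice of $M$, then the convergence factor is at most $\rho'$.

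*Step 5: proof of (ii).* Let $P$ be the orthogonal projector onto $\mathrm{range}(M_J^\top)$. Then
$$\omega e^+-(I-P)\omega e=P\omega e^+-(I-P)\omega\Delta.$$
Since $M_Je^+=0$, the first term on the right has norm at most $\kappa\|M_J\omega e^+\|\le\kappa\delta E^+$. By (3), the second has norm at most $\delta\|y\|_{\mathcal W}\le4\kappa\delta D$. By Step 1, these bounds sum to at most $8\kappa\delta E$.

Take $\alpha=2\kappa^2/(\kappa^2+1)$, so that $\|I-\alpha M^\top M\|_2\le(\kappa^2-1)/(\kappa^2+1)$. Then
$$\|(I-P)\omega e\|\le\|(I-\alpha M_J^\top M_J)\omega e\|\le\frac{\kappa^2-1}{\kappa^2+1}E+2\|M_{J^c}\omega e\|.$$
By (3) and (9), $\|M_{J^c}\omega e\|\le(\delta+\sqrt{2\eta V}/\nu)E$. Thus $E^+$ is at most $E$ times the quantity (5), and Step 4 completes the proof. □

**Remark 3.2.** Consider a partition of a matrix into $p$ blocks with squared spectral norms at most $\beta$. The guarantee of [4] reduces the expected squared error by the factor $1-\sigma_{\min}^2/(\beta p)$. Since $\beta p\ge\sigma_{\max}^2$, this factor is at least $1-\kappa^{-2}$ for every partition, where $\kappa$ is the condition number.

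Part (i) has the same order. For $\kappa>1$ and small enough $\delta$ and $\eta$, the square of (5) is strictly smaller than $1-\kappa^{-2}$. This compares iteration counts only, since greedy blocks may be large.

## 4 Sharpness and examples

In this section $\lambda=0$. The lower bounds share one mechanism. Projecting onto a block of small residuals creates one large residual. That residual keeps the threshold high in the next iteration, so only one new block is selected.

### 4.1 The phase transition

Let $R_*$ be the supremum of the convergence factor over all right-hand sides and all invertible $N\times N\times N_3$ tensors with $\nu=1$, condition number at most $\kappa$, and localization volume $V$.

**Theorem 4.1.** *Let $\kappa\ge6$, $V\ge12$ and $N\ge2V$. Then*
$$\frac1{32\kappa^2}\le1-R_*\le\frac2{\kappa^2}\qquad\text{if }\ \eta\le\frac1{16\kappa^2V},$$
*whereas*
$$\frac1{2\kappa^2(1+\eta N)}\le1-R_*\le\frac{216}{\kappa^2\eta N}\qquad\text{if }\ \frac{144}{\kappa^2V}\le\eta\le1.$$

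*Proof.* The first lower bound is Theorem 3.1(i). For the second, use the notation of its proof. The largest residual is selected, so $\|r\|^2\le(1+\eta N)\|r_J\|^2$. Also $\|\Delta\|\ge\|r_J\|$ and $\|r\|\ge\|e\|/\kappa$. Therefore
$$\|e^+\|^2=\|e\|^2-\|\Delta\|^2\le\Big(1-\frac1{\kappa^2(1+\eta N)}\Big)\|e\|^2,$$
and Step 4 applies.

For the upper bounds we take $A=G^{1/2}$, where $G$ is block diagonal and positive definite with unit diagonal. All rows and columns of $A$ have norm one. To reach order $N$, we pad with an identity block and zero data. The column residual $r=A\mathcal Z$ may have any initial value, and it evolves by

$$r\mapsto r-G_{:,U}G_{U,U}^{-1}r_U.\tag{12}$$

It suffices to make (12) converge slowly. Indeed, the row step solves the equation with the largest residual, so $\|Ae_k-\mathcal Z^{(k+1)}\|_\infty\le\|e_k-e_{k+1}\|$. This gives
$$\|\mathcal Z^{(k+1)}\|_\infty\le2\|e_k\|+\|e_{k+1}\|.$$
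Hence, if $r\ne0$ and $\|r\|$ is multiplied by exactly $q$ at each step, then $R_*\ge q$.

First take $G=\begin{pmatrix}1&t\\t&1\end{pmatrix}$ with $t=(\kappa^2-1)/(\kappa^2+1)$, and $r=(1,0)$. The two indices are selected alternately and $q=t$. Thus $1-R_*\le2/\kappa^2$.

For the remaining bound, put
$$n=2\Big\lceil\frac{18}{\eta\kappa^2}\Big\rceil,\qquad a=\frac{18}{\eta\kappa^2n}\le\frac12,\qquad T=\Big\lfloor\frac N{n+1}\Big\rfloor.$$
We have $2(n+1)\le6+72/(\eta\kappa^2)\le V$, and hence $T\ge3$. Also $\eta n\le2$, because either $n=2$ or $n\le72/(\eta\kappa^2)$. Define
$$q=(1-a)^{1/(T-2)},\qquad s=\eta n(1-a),\qquad c=\frac{qs}{\theta n}.$$
These choices give $cn/s=q/\theta$ and $c^2n/s=q^T$.

Let $C$ be the direct sum of $n/2$ copies of $\begin{pmatrix}1&s-1\\s-1&1\end{pmatrix}$, so that $C\mathbf 1=s\mathbf 1$. Let $G$ consist of $T$ copies of
$$G_0=\begin{pmatrix}C&c\mathbf 1\\c\mathbf 1^\top&1\end{pmatrix}.$$
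On the span of $(\mathbf 1,0)$ and $(0,1)$, the matrix $G_0$ has trace $1+s\le3$ and determinant $s(1-q^T)\ge sa$. Each of its other eigenvalues is $s$ or $2-s$, and $2-s\ge2a$. So its spectrum lies in $[sa/3,3]\subset[3/\kappa^2,3]$. Thus $A$ has condition number at most $\kappa$, and it is $(0,V)$-local by Lemma 2.3(a).

Within one copy, selecting the first $n$ indices and then the last index gives
$$(\mathbf 1,0)\ \mapsto\ (0,-q/\theta)\ \mapsto\ q^T(\mathbf 1,0).$$
Start copy $t$ at $q^t(\mathbf 1,0)$ for $0\le t\le T-2$, and start copy $T-1$ at $(0,-1/\theta)$. The largest residual has modulus $1/\theta$, so the rule selects exactly the entries of modulus at least one. These are the first $n$ entries of copy $0$ and the last entry of copy $T-1$.

The new residual is $q$ times the old one, with the copies shifted cyclically. The same then happens at every step, so $R_*\ge q$. Finally, $T-2\ge(T+1)/4\ge N/(6n)$, and therefore
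$$1-q\le\frac{2a}{T-2}\le\frac{12an}N=\frac{216}{\kappa^2\eta N}.\qquad\square$$

**Corollary 4.2** (Banded tensors)**.** *Consider invertible tensors of order $N\ge3(w+1)$, bandwidth $w\ge2$, and condition number at most $\kappa$, where $\kappa\ge6$. There is an absolute constant $c_0>0$ with the following property. For $\eta\le c_0/(\kappa^7w)$, every run has convergence factor at most $1-1/(32\kappa^2)$. For $54/(\kappa^2w)\le\eta\le1$, some run has convergence factor at least $1-216/(\kappa^2\eta N)$.*

*Proof.* For the first claim, apply Theorem 3.1(i) with $\nu\ge1/\kappa$ and $V=8w(11\kappa)^3$. For the second, $18/(\eta\kappa^2)\le w/3\le\lfloor w/2\rfloor$. The preceding construction therefore has $n\le w$ and $T\ge3$. □

### 4.2 Patterns for which no threshold works

**Definition 4.3.** Let $3/4\le q<1$. A *relay* consists of a matrix $Q$, a vector $e$, a set $F$ of rows, and a row $\ell\notin F$. The matrix has unit rows, full column rank, and $\|Q\|_2^2\le5$. Let $e'$ be the projection of $e$ onto $\ker Q_F$, and let $e''$ be the projection of $e'$ onto $\ker Q_\ell$. We require:

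1. The entries of $Qe$ have modulus $1$ on $F$ and at most $1/2$ elsewhere.
2. The entries of $Qe'$ have modulus $q/\theta$ at $\ell$ and at most $1/2$ elsewhere.
3. All entries of $Qe''$ have modulus at most $1/2$.

**Lemma 4.4.** *Given a relay with $q=(3/4)^{1/T}$, take $T$ copies of $Q^\top$ and put*
$$A=Q^\top\oplus\dots\oplus Q^\top\oplus(1),\qquad\mathcal B=(e,qe,\dots,q^{T-1}e,1/\theta).$$
*Then TGDBEK satisfies $\|\mathcal X^{(k)}-\mathcal X_*\|>\|\mathcal X_*\|/10$ for all $k\le T/2$.*

*Proof.* At iteration $0$, the largest column residual is $1/\theta$. The method selects the final scalar block, which it solves exactly, and the set $F$ of copy $0$.

Suppose that before iteration $k$, where $1\le k<T$, copy $t$ of $\mathcal Z$ equals $q^te''$ for $t<k-1$, equals $q^te'$ for $t=k-1$, and equals $q^te$ for $t\ge k$. The largest residual has modulus $q^k/\theta$, so the selection level is $q^k>1/2$. Exactly the index $\ell$ of copy $k-1$ and the set $F$ of copy $k$ are selected. The description therefore persists by induction.

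On copies $t\ge k$ we have $\mathcal Z^{(j)}=\mathcal B$ for all $j\le k$. Their row residuals vanish, so $\mathcal X^{(k)}=0$ there. Put $\xi=\|(Q^\top)^\dagger e\|$. For $k\le T/2$, the squared error is at least $\frac9{32}T\xi^2$.

On the other hand, $\sqrt5\,\xi\ge\|e\|\ge\|e'\|\ge3/(4\theta)$. Hence $\|\mathcal X_*\|^2\le T\xi^2+1/\eta\le10T\xi^2$. The claim follows because $9/320>1/100$. □

The next two examples use a common construction. Let $C$ be invertible with unit rows and $\|C\|_2\le2$, and put $v=C^{-1}\mathbf 1$. Suppose that a vector $c$ satisfies

$$c^\top v=q/\theta,\qquad\|c\|\le1/2,\qquad\|Cc\|_\infty\le\theta/2.\tag{13}$$

With $s=\sqrt{1-\|c\|^2}$, define
$$Q=\begin{pmatrix}C&0\\c^\top&s\end{pmatrix},\qquad e=\Big(v,-\frac q{\theta s}\Big).$$
Let $\ell$ be the last row and let $F$ contain the other rows. Then
$$Qe=(\mathbf 1,0),\qquad Qe'=(0,-q/\theta),\qquad Qe''=((q/\theta)Cc,0),$$
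and $\|Q\|_2^2\le\|C\|_2^2+1\le5$. So this is a relay.

Moreover, $Q$ is the product of $C\oplus(1)$ and $\begin{pmatrix}I&0\\c^\top&s\end{pmatrix}$. The squared singular values of the second factor lie in $[1-\|c\|,1+\|c\|]$. Hence $\mathrm{cond}(Q)\le\sqrt3\,\mathrm{cond}(C)$.

**Example 4.5 (Slowly decaying tubes).** Let $\varphi:\mathbb Z^d\to[0,1]$ be even and not summable, with $\varphi(0)=1$. Then $\sum_{j\ne0}\min\{\varphi(j),\theta/4\}=\infty$. Fix a finite set of nonzero points on which this sum is at least $1/\theta$. On this set, choose
$$0\le c_j\le\min\{\varphi(j),\theta/4\},\qquad\sum_jc_j=q/\theta.$$
Then $\|c\|^2\le1/4$, and (13) holds with $C=I$. Place the last index at the origin. We obtain a relay whose entries are dominated by $\varphi$ and whose condition number is at most $\sqrt3$. Its size does not depend on $q$, and it has infinitely many disjoint translates.

For a connected infinite graph $\Gamma$ of bounded degree, let $\beta(R)$ be the largest number of vertices in a ball of radius $R$. Put
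$$g(\Gamma)=\limsup_{R\to\infty}R^{-1}\ln\beta(R).$$
The graph has *subexponential growth* if $g(\Gamma)=0$.

**Example 4.6 (Exponential growth).** Suppose that $0<4h<g(\Gamma)$. We first show that, for every $R\ge1$, infinitely many vertices are centers of balls of radius $R$ with at least $L=e^{4hR}$ vertices.

Suppose instead that the set $X$ of such centers is finite, and let $Y$ be its $R$-neighborhood. Every vertex within distance $jR$ of a given vertex is reached by $j$ hops of length at most $R$. A hop starting outside $X$ has fewer than $L$ possible ends. Splitting each chain after its last hop from $X$, if there is one, gives $\beta(jR)\le(1+j|Y|)L^j$. This implies $g(\Gamma)\le4h$, a contradiction.

Since the degree is bounded, say by $d_0$, infinitely many of these balls are pairwise disjoint and isomorphic as rooted graphs. Take a breadth-first spanning tree of one of them, with center $o$. Let $n_x$ be the size of the subtree rooted at $x$. Some child $p$ of $o$ has $n_p\ge(L-1)/d_0$.

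On the subtree of $p$, set $S_{xy}=\sqrt{n_y/n_x}$ if $y$ is a child of $x$, and $S_{xy}=0$ otherwise. The rows of $S$ have disjoint supports and norms at most one, so $\|S\|_2\le1$. Let
$$C=\Lambda^{-1}(I-e^{-h}S),$$
where the diagonal matrix $\Lambda$ normalizes the rows. Its diagonal entries lie in $[1,\sqrt2]$. Thus $\|C\|_2\le2$ and $\|C^{-1}\|_2\le\sqrt2/(1-e^{-h})$.

All terms of $v=\sum_je^{-hj}S^j\Lambda\mathbf 1$ are nonnegative. Summing over the subtree of $p$, we get
$$v_p\ge e^{-hR}\sum_y\sqrt{n_y/n_p}\ge e^{-hR}\sqrt{n_p}.$$
The right side tends to infinity with $R$. Choose $R$ so that $v_p\ge2/\eta$. Then $c=q\chi_p/(\theta v_p)$ satisfies (13), because $\|Cc\|_\infty\le\|c\|\le\theta/2$.

Place the last index at $o$. The resulting relay is supported on the diagonal and the edges of $\Gamma$, and it has infinitely many disjoint copies. Its size does not depend on $q$. Its condition number is at most $5/(1-e^{-h})$, independently of $\eta$.

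**Example 4.7 (Dependent slices).** This example shows that the condition on the blocks in (H) cannot be dropped when $\lambda=0$, even on a path.

Let $n$ be the smallest even integer with $n\ge49/\eta$, and let $H\ge\sqrt n$. On the coordinates $0,\dots,n$, let $F$ consist of the rows
$$f_1=\frac{H\chi_1-\chi_0}{\sqrt{1+H^2}},\qquad f_j=\frac{\chi_j-\chi_{j-1}}{\sqrt2}\quad(2\le j\le n).$$
The other rows of $Q$ are the $\chi_j$ with $j$ even, and $\ell$ is the row $\chi_0$.

Each coordinate occurs in at most three rows, so $\|Q\|_2^2\le3$. For odd $j$ we have $x_j^2\le3(x_{j+1}^2+(f_{j+1}^\top x)^2)$, so $\|x\|^2\le4\|Qx\|^2$. The singular values of $Q$ therefore lie in $[1/2,\sqrt3]$.

Put $p=\sqrt{1+H^2}/H\in[1,1.02]$. Let $e$ have entry $0$ at $j=0$, entry $p$ at odd $j$, and entry $p-\sqrt2$ at even $j\ge2$. The first relay condition holds. The kernel of $Q_F$ is spanned by $(H,1,\dots,1)$, so
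$$e'=\alpha(H,1,\dots,1),\qquad e''=\alpha(0,1,\dots,1),\qquad\alpha=\frac{n(p-1/\sqrt2)}{H^2+n}<\frac12.$$
At $H=\sqrt n$ we have $\alpha H\ge\sqrt n/7\ge1/\theta$, while $\alpha H\to0$ as $H\to\infty$. Choose $H$ with $\alpha H=q/\theta$. The other two relay conditions then hold.

For every $\eta$, Lemma 4.4 now gives systems with at most $N$ rows and columns that require $\Omega(\eta N)$ iterations. They have condition number below $4$ and $\nu\ge1/4$. They also satisfy Lemma 2.3(b) on a path with $m=3$. For $\eta$ below an absolute constant, Theorem 3.1 shows that the damped method with $\lambda=1$ reaches the same tolerance in $O(\log N)$ iterations.

### 4.3 Classification

We consider two kinds of classes of invertible tensors. In each, the rows and columns are indexed by the same finite set.

- For a connected infinite graph $\Gamma$ of bounded degree, $\mathcal C(\Gamma)$ consists of the tensors indexed by vertices of $\Gamma$ with $\mathcal A_{i,j,:}=0$ unless $i$ and $j$ are equal or adjacent.
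- For an even function $\varphi:\mathbb Z^d\to[0,1]$ with $\varphi(0)=1$, $\mathcal C(\varphi)$ consists of the tensors indexed by points of $\mathbb Z^d$ with $\|\mathcal A_{i,j,:}\|_2\le\varphi(i-j)\|\mathcal A\|_2$.

Let $\mathrm{IT}(N,\kappa,\eta)$ be the worst-case number of iterations that TGDBEK needs to reach relative Frobenius error $1/10$. The worst case is taken over all right-hand sides and all tensors in the class of order at most $N$ and condition number at most $\kappa$.

**Theorem 4.8.** *(i) Suppose that $\Gamma$ has subexponential growth, respectively that $\varphi$ is summable. Then for every $\kappa\ge1$ there is $\eta_0>0$ such that $\mathrm{IT}(N,\kappa,\eta)=\Theta(\log N)$ for each fixed $\eta\in(0,\eta_0]$.*

*(ii) Otherwise, there is a single $\kappa$ such that $\mathrm{IT}(N,\kappa,\eta)=\Omega(N)$ for every fixed $\eta\in(0,1]$.*

*The implied constants may depend on the class, $\kappa$ and $\eta$.*

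*Proof.* In case (i), Lemma 2.3 gives a finite localization volume $V$ for the whole class. For graphs, this is because $\sum_R\beta(R)e^{-2\delta R/3}<\infty$. Theorem 3.1(i) gives the upper bound with $\eta_0=1/(16\kappa^4V)$.

For the matching lower bound, take $A=I$. For $0\le j<L$, let $\mathcal B$ have a group of $\lceil(4/\eta)^j\rceil$ entries equal to $(\theta/2)^j$. Each group has squared norm between $1$ and $2$. Iteration $j$ removes only group $j$ from $\mathcal Z$, and $\mathcal X$ stays zero on the later groups. The relative error is therefore at least $1/2$ for $k\le L/2$. We may take $L$ of order $\log N/\log(4/\eta)$.

In case (ii), Examples 4.5 and 4.6 give relays with infinitely many disjoint copies in the class. Their condition number is bounded independently of $\eta$, and their order $n$ does not depend on $q$. Apply Lemma 4.4 with $T=\lfloor(N-1)/n\rfloor$. □

## 5 Conclusion

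For local tensors with well-conditioned or damped block solves, a small fixed threshold gives TGDBEK a convergence rate independent of all dimensions. For equal slice norms, the admissible threshold is of order $1/(\kappa^2V)$. Beyond it, the worst-case number of iterations per digit grows linearly with the size of the system. Subexponential growth for sparsity graphs, and summability for decay profiles, decide whether such a threshold exists.

These results concern worst-case iteration counts. They do not bound running time, and they do not exclude fast convergence on typical data at the larger thresholds used in [13, 14]. For banded tensors the dependence of the critical threshold on the bandwidth is sharp, but its dependence on $\kappa$ is only located between $\kappa^{-7}$ and $\kappa^{-2}$.
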